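# Short proofs of exponential bounds for empirical measures with incomplete data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chenouri, Mojirsheibani and Montazeri (2009) gave Vapnik–Chervonenkis type bounds for inverse-probability-weighted empirical measures, with weights that are known, estimated by a kernel, or estimated by least squares. Short proofs of all three bounds are presented, with the same or better constants. In the kernel case, the accuracy of a weight is read off from the signs of two i.i.d. sums, so neither a density estimate nor a separate bound on a denominator is needed. The smoothness condition on the density is replaced by a weaker lower bound that the original proof already implies, and an example shows that this bound cannot be omitted. No concentration inequality or empirical process theorem is invoked.

**AMS subject classifications:** Primary 60G50, 62G15; secondary 62H30.

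**Keywords and phrases:** Exponential bounds, missing at random, shatter coefficient, kernel regression, least squares.

## 1. Introduction

Let $\mathbf X=(\mathbf Y,\mathbf Z)$ be a random vector whose part $\mathbf Y\in\mathbb R^d$ is always recorded, while $\mathbf Z$ is recorded only when an indicator $\delta$ equals one. Given a measurable map $t$ with values in $\mathbb R^s$, we wish to estimate
$$\mu(A)=P\{t(\mathbf X)\in A\}$$
from i.i.d. copies $(\mathbf X_i,\delta_i)$, $i=1,\dots,n$, simultaneously for all sets $A$ in a class $\mathcal A$. Write $\|g\|_{\mathcal A}=\sup_{A\in\mathcal A}|g(A)|$; such suprema are assumed measurable, as usual. Let $S(\mathcal A,n)$ be the largest number of subsets that $\mathcal A$ can cut out of $n$ points.

With complete data, the empirical measure $\mu_n$ obeys the inequality of Vapnik and Chervonenkis (1971). In the form given by Devroye et al. (1996), it reads
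$$P\{\|\mu_n-\mu\|_{\mathcal A}>\epsilon\}\le 8\,S(\mathcal A,n)\,e^{-n\epsilon^2/32}.$$

For incomplete data we assume throughout that $\mathbf Z$ is missing at random, with a selection probability bounded away from zero:
$$P\{\delta=1\mid\mathbf X\}=p(\mathbf Y),\qquad p_{\min}:=\inf_{\mathbf y}p(\mathbf y)>0. \tag{1}$$
Weighting the complete cases in the manner of Horvitz and Thompson (1952) gives
$$\widetilde\mu_n(A)=\frac1n\sum_{i=1}^n\frac{\delta_i}{\widetilde p(\mathbf Y_i)}\,I\{t(\mathbf X_i)\in A\}, \tag{2}$$
where $\widetilde p$ is either $p$ or an estimate of it.

Chenouri, Mojirsheibani and Montazeri (2009), henceforth CMM, bounded $\|\widetilde\mu_n-\mu\|_{\mathcal A}$ for known, kernel and least-squares weights in their Theorems 3, 4 and 5. Their kernel proof uses a bias lemma with two Taylor expansions, Bennett's inequality for the numerator and the denominator of the kernel estimate, and a further event that keeps the estimate away from zero. Their least-squares proof passes from empirical to population norms by means of two uniform laws of large numbers.

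Later work on related problems also treats such ratios piece by piece. Mojirsheibani et al. (2022) bound numerators and denominators separately. Gjorgjevski (2023) handles a graph version of the kernel estimate with three applications of Bernstein's inequality. For known weights, Vogel et al. (2020) combine Rademacher averages with a concentration inequality for suprema.

Here we cross-multiply the desired inequality for the *reciprocal* of the kernel estimate. This leaves an i.i.d. sum with negative mean, and one use of Markov's inequality controls the bias, the fluctuation and the denominator together. For least squares we never leave the observed design points, so both uniform laws become unnecessary.

The devices involved are classical, and our contribution is their use to shorten these proofs. Turning a statement about a ratio into one about a linear combination is the idea behind the intervals of Fieller (1954). Symmetrization inside a convex function is found in van der Vaart and Wellner (1996, Lemma 2.3.1), and the replacement of a maximum by a sum of exponentials in Devroye and Lugosi (2001). For entropy methods in least squares see van de Geer (1987). Retaining the negative quadratic term of the loss is the "offset" idea of Liang et al. (2015). The reduction of estimated weights to known weights, (8) below, is that of CMM.

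## 2. Main results

We begin with known weights. Let $\overline\mu_n$ denote (2) with $\widetilde p=p$.

**Theorem 1.** *For all $\epsilon>0$ and $n\ge1$,*
$$P\{\|\overline\mu_n-\mu\|_{\mathcal A}>\epsilon\}\le 2\,S(\mathcal A,n)\,e^{-np_{\min}^2\epsilon^2/2}.$$

This is Theorem 3 of CMM with the factor 8 reduced to 2; constant $p$ gives their Theorem 2. The Hoeffding step in their proof actually yields $p_{\min}^2/32$ rather than the stated $p_{\min}^2/2$. Theorem 1 shows that the stated constant is nevertheless correct.

### 2.1. Kernel weights

For a kernel $\mathcal K:\mathbb R^d\to\mathbb R$ and a bandwidth $h_n>0$, let $\widehat\mu_n$ denote (2) with $\widetilde p$ equal to
$$\widehat p(\mathbf Y_i)=\frac{\sum_{j\ne i}\delta_j\,\mathcal K((\mathbf Y_j-\mathbf Y_i)/h_n)}{\sum_{j\ne i}\mathcal K((\mathbf Y_j-\mathbf Y_i)/h_n)}. \tag{3}$$
Any convention for division by zero may be used. We need the following conditions.

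**K1.** $\mathbf Y$ has a bounded density $f$, and $p$ is uniformly continuous on a set $D$ with $P\{\mathbf Y\in D\}=1$.

**K2.** $\mathcal K$ is bounded and integrable, and $h_n\to0$.

**K3.** There is a $\kappa>0$ such that, for all large $n$,
$$\inf_{\mathbf y\in D}\int\mathcal K(\mathbf u)f(\mathbf y+h_n\mathbf u)\,d\mathbf u\ge\kappa .$$

**Theorem 2.** *Assume K1–K3, and put $V=\|f\|_\infty\|\mathcal K\|_\infty\|\mathcal K\|_1$ and $c=\kappa^2p_{\min}^2/(512V)$. For each $\epsilon>0$ and all sufficiently large $n$,*
$$P\{\|\widehat\mu_n-\mu\|_{\mathcal A}>\epsilon\}\le 2\,S(\mathcal A,n)\,e^{-np_{\min}^2\epsilon^2/8}+2n\,e^{-c\,nh_n^d\min\{p_{\min}^2\epsilon^2,\,4\}}. \tag{4}$$

In particular, the probability is at most
$$8\,S(\mathcal A,n)\,e^{-c_4n\epsilon^2}+4n\,e^{-c_5nh_n^d\epsilon^2}+4n\,e^{-c_6nh_n^d}, \tag{5}$$
with $c_4=p_{\min}^2/8$, $c_5=c\,p_{\min}^2$ and $c_6=4c$. This is the conclusion of Theorem 4 of CMM.

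To compare hypotheses, recall that CMM take $\mathcal K$ to be a density with finite first moments. It is also bounded, since $\|\mathcal K\|_\infty$ enters their constants. They assume that $h_n\to0$ and $nh_n^d\to\infty$, that $f$ is bounded with $f\ge f_{\min}>0$ on its compact support $D$, and that $f$ and $p$ have bounded first derivatives.

Their proof uses the derivative bounds as Lipschitz estimates: for $p$ between points of $D$, and for $f$ between a point of $D$ and an arbitrary point. Thus K1 and K2 hold. If $L$ is the Lipschitz constant of $f$, then for $\mathbf y\in D$ and large $n$,
$$\int\mathcal K(\mathbf u)f(\mathbf y+h_n\mathbf u)\,d\mathbf u\ \ge\ f_{\min}-Lh_n\int|\mathbf u|\,\mathcal K(\mathbf u)\,d\mathbf u\ \ge\ \frac{f_{\min}}2 .$$
So K3 holds with $\kappa=f_{\min}/2$, and
$$c_5=\frac{f_{\min}^2p_{\min}^4}{2048\,\|\mathcal K\|_\infty\|f\|_\infty},\qquad c_6=\frac{4f_{\min}^2p_{\min}^2}{2048\,\|\mathcal K\|_\infty\|f\|_\infty}.$$
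Each of the values of $c_5$ and $c_6$ displayed by CMM is the minimum of ours and another number. Their explicit constants are therefore recovered as well.

**Remark 1.** There is a reason to state K3 directly. A density bounded below on its compact support must jump at the boundary, so the Lipschitz estimate that CMM use for $f$ cannot hold there. Condition K3 allows such jumps. Suppose $f\ge f_{\min}$ on $D$.

If $D$ is an interval and $\mathcal K$ is a symmetric density of compact support, K3 holds with $\kappa=f_{\min}/2$. More generally, let $\mathcal K\ge k_0I\{|\mathbf u|\le r_0\}$, and let every ball of sufficiently small radius $r$ centered in $D$ meet $D$ in volume at least $v_0r^d$, where $k_0,r_0,v_0>0$. Then K3 holds with $\kappa=k_0v_0r_0^df_{\min}$. This volume condition is the support regularity of Audibert and Tsybakov (2007), and every convex body satisfies it.

**Remark 2.** If the smoothness of $f$ is required only inside $D$ and nothing takes the place of K3, the bound (5) is false. For $\mathbf Y$ uniform on $[0,1]$ and $\mathcal K=I_{[0,1]}$, the ratio (3) is already $0/0$ at the largest observation. The failure goes beyond undefined weights, as the following example shows.

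Take $d=1$, the Gaussian kernel, $h_n=n^{-1/2}$, $p\equiv1/2$ and $\mathcal A=\{\mathbb R^s\}$. Let $f=15$ on the compact set $D=\{0\}\cup\bigcup_{k\ge1}J_k$, where $J_k=[2^{-k},2^{-k}+16^{-k}]$. For $n=16^k$, the interval $J_k$ has probability $15/n$, length at most $h_n$, and distance at least $h_nn^{1/4}/4$ from the rest of $D$.

With probability bounded away from zero, $J_k$ contains exactly two observations, just one of them complete, and some observation outside $J_k$ is complete. At the complete observation in $J_k$,
$$0<\widehat p\le n\,\mathcal K(n^{1/4}/4)/\mathcal K(1)=o(1/n).$$
Hence $P\{\widehat\mu_n(\mathbb R^s)>2\}$ does not tend to zero, whereas (5) with $\epsilon=1$ does, for any positive constants.

### 2.2. Least-squares weights

Suppose that $p$ lies in a known class $\mathcal P$ of functions with values in $[p_{\min},1]$. Let $\breve p$ minimize $\sum_i(\delta_i-q(\mathbf Y_i))^2$ over $q\in\mathcal P$, and let $\breve\mu_n$ denote (2) with $\widetilde p=\breve p$. Put $\|q\|_n=n^{-1}\sum_i|q(\mathbf Y_i)|$. Let $\mathcal N_1(r)$ be the least number of open $\|\cdot\|_n$-balls of radius $r$, with $[p_{\min},1]$-valued centers, that cover $\mathcal P$.

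**Theorem 3.** *For all $\epsilon>0$ and $n\ge1$,*
$$P\{\|\breve\mu_n-\mu\|_{\mathcal A}>\epsilon\}\le 2\,S(\mathcal A,n)\,e^{-np_{\min}^2\epsilon^2/8}+E\big[\mathcal N_1(p_{\min}^4\epsilon^2/48)\big]\,e^{-np_{\min}^4\epsilon^2/32}. \tag{6}$$
*The last term may be deleted when $p_{\min}^2\epsilon\ge2$.*

The bound in Theorem 5 of CMM has three terms. The first is four times the first term of (6). The third is $8E[\mathcal N_1(p_{\min}^4\epsilon^2/256)]\exp(-np_{\min}^8\epsilon^4/2^{15})$, which dominates the last term of (6) whenever $p_{\min}^2\epsilon<2$. Theorem 3 therefore implies their result. It also removes their middle term and improves $\epsilon^4$ to $\epsilon^2$.

### 2.3. An application to classification

Attach to $\mathbf X$ an observed label $W\in\{0,1\}$, with $P\{\delta=1\mid\mathbf X,W\}=p(\mathbf Y)$. Use $(\mathbf X,W)$ in place of $\mathbf X$, and let $t$ be the identity. The error probability of a classifier $\Psi$ is then $L(\Psi)=\mu(A_\Psi)$, where $A_\Psi=\{(\mathbf x,w):\Psi(\mathbf x)\ne w\}$. Let $\widetilde\Psi_n$ minimize $\widetilde\mu_n(A_\Psi)$ over a class $\boldsymbol\Psi$, and put $\mathcal A=\{A_\Psi:\Psi\in\boldsymbol\Psi\}$. The following contains Theorem 6 of CMM.

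**Corollary 1.** *Under the conditions of Theorem 2 (for large $n$) or Theorem 3 (for all $n$), the probability $P\{L(\widetilde\Psi_n)-\inf_{\Psi\in\boldsymbol\Psi}L(\Psi)>2\epsilon\}$ is at most the right side of (4) or (6), respectively.*

## 3. Proofs

Besides the inequalities of Jensen and Markov, we use two consequences of the exponential series:
$$\cosh x\le e^{x^2/2}\quad(x\in\mathbb R),\qquad e^x\le1+x+x^2\quad(|x|\le1). \tag{7}$$

### Proof of Theorem 1

Put
$$g_i(A)=\frac{2p_{\min}\,\delta_i}{p(\mathbf Y_i)}\,I\{t(\mathbf X_i)\in A\}-1\in[-1,1].$$
By (1), $\frac12\sum_i(g_i-Eg_i)=np_{\min}(\overline\mu_n-\mu)$. Let the $g_i'$ be built from an independent copy of the sample, and let the $R_i$ be independent uniform signs, independent of both samples. For $\lambda>0$ the map $\Phi(g)=\exp(\lambda\|g\|_{\mathcal A})$ is convex, so
$$E\Phi\Big(\tfrac12\sum_i(g_i-Eg_i)\Big)\le E\Phi\Big(\tfrac12\sum_i(g_i-g_i')\Big)=E\Phi\Big(\tfrac12\sum_iR_i(g_i-g_i')\Big)\le E\Phi\Big(\sum_iR_ig_i\Big).$$
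The first step is Jensen's inequality. The second holds because exchanging $g_i$ and $g_i'$ preserves the joint law. The third is convexity at the midpoint of the identically distributed sums $\sum_iR_ig_i$ and $-\sum_iR_ig_i'$.

Given the sample, $(g_i(A))_{i\le n}$ ranges over at most $S(\mathcal A,n)$ vectors $v\in[-1,1]^n$. Hence $\Phi(\sum_iR_ig_i)$ is bounded by a sum of at most $2S(\mathcal A,n)$ terms $\exp(\pm\lambda\sum_iR_iv_i)$. Each has conditional mean $\prod_i\cosh(\lambda v_i)\le e^{n\lambda^2/2}$. By Markov's inequality,
$$P\{\|\overline\mu_n-\mu\|_{\mathcal A}>\epsilon\}\le2\,S(\mathcal A,n)\,e^{n\lambda^2/2-\lambda np_{\min}\epsilon}.$$
Take $\lambda=p_{\min}\epsilon$. $\square$

For estimated weights, the triangle inequality gives
$$\|\widetilde\mu_n-\mu\|_{\mathcal A}\le\|\overline\mu_n-\mu\|_{\mathcal A}+\Delta_n,\qquad \Delta_n=\frac1n\sum_{i=1}^n\Big|\frac1{\widetilde p(\mathbf Y_i)}-\frac1{p(\mathbf Y_i)}\Big|. \tag{8}$$
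Theorem 1 at level $\epsilon/2$ supplies the first term of both (4) and (6). It remains to bound the probability that $\Delta_n\le\epsilon/2$ fails.

### Proof of Theorem 2

Write $h=h_n$, $\eta=\min\{p_{\min}\epsilon/2,1\}$ and $a=\eta\,p_{\min}\kappa/2$. Fix $i$ and condition on $\mathbf Y_i=\mathbf y\in D$. For $j\ne i$ put
$$K_j=\mathcal K\Big(\frac{\mathbf Y_j-\mathbf y}{h}\Big),\qquad U_j^\pm=K_j\big[\pm(\delta_j-p(\mathbf y))-\eta\,\delta_j\big].$$
If both sums $\sum_{j\ne i}U_j^\pm$ are negative, then
$$\Big|\sum_{j\ne i}K_j\delta_j-p(\mathbf y)\sum_{j\ne i}K_j\Big|<\eta\sum_{j\ne i}K_j\delta_j .$$
Since $0<\eta\le1$, this forces the numerator and the denominator of (3) to be positive. Dividing by $p(\mathbf y)\sum_{j\ne i}K_j\delta_j$ gives
$$\Big|\frac1{p(\mathbf Y_i)}-\frac1{\widehat p(\mathbf Y_i)}\Big|<\frac{\eta}{p_{\min}}\le\frac\epsilon2. \tag{9}$$

Now fix a sign and drop it from the notation. The $U_j$ are i.i.d., and
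$$E(U_j\mid\mathbf Y_j)=K_j\big[-\eta\,p(\mathbf y)+(\pm1-\eta)(p(\mathbf Y_j)-p(\mathbf y))\big].$$
Let $\omega\le1$ be the modulus of continuity of $p$ on $D$. The substitution $\mathbf Y_j=\mathbf y+h\mathbf u$ and K3 give
$$h^{-d}EU_j\le-2a+2\|f\|_\infty\int|\mathcal K(\mathbf u)|\,\omega(h|\mathbf u|)\,d\mathbf u\le-a$$
for large $n$. Indeed, the integral does not involve $\mathbf y$ and tends to zero by dominated convergence. Also $|U_j|\le2|K_j|$, so $EU_j^2\le4Vh^d$.

Take $\lambda=a/(8V)$. Since $a\le\kappa\le\|f\|_\infty\|\mathcal K\|_1$, we have $|\lambda U_j|\le1$. Markov's inequality and (7) yield
$$P\Big\{\sum_{j\ne i}U_j\ge0\Big\}\le\big(1-\lambda ah^d+4\lambda^2Vh^d\big)^{n-1}\le\exp\Big(-\frac{(n-1)h^da^2}{16V}\Big).$$
For $n\ge2$ this is at most $\exp(-c\,nh^d\min\{p_{\min}^2\epsilon^2,4\})$.

Integrate over $\mathbf y$, and sum over the two signs and the $n$ indices. Outside an event whose probability is at most the last term of (4), inequality (9) holds for every $i$, and so $\Delta_n\le\epsilon/2$. $\square$

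### Proof of Theorem 3

Put $\tau=p_{\min}^2\epsilon/2$ and $r=\tau^2/12$. Since $\Delta_n\le\|\breve p-p\|_n/p_{\min}^2$, it suffices to bound $P\{\|\breve p-p\|_n>\tau\}$. This is zero if $\tau\ge1$, so assume $\tau<1$.

Condition on $\mathbf Y_1,\dots,\mathbf Y_n$. For a $[0,1]$-valued function $q$, put $v_i=q(\mathbf Y_i)-p(\mathbf Y_i)$ and
$$G(q)=\frac12\sum_i\big[(\delta_i-p(\mathbf Y_i))^2-(\delta_i-q(\mathbf Y_i))^2\big]=\sum_i\Big[(\delta_i-p(\mathbf Y_i))v_i-\frac{v_i^2}2\Big].$$
The variables $\delta_i-p(\mathbf Y_i)$ are independent, centered and bounded by 1, with variance at most $1/4$. For fixed $q$, (7) therefore gives
$$Ee^{G(q)}\le\prod_i\Big(1+\frac{v_i^2}4\Big)e^{-v_i^2/2}\le e^{-\sum_iv_i^2/4}\le e^{-n\|q-p\|_n^2/4}. \tag{10}$$

Fix a minimal $r$-cover of $\mathcal P$, and let $q$ be a center within $r$ of $\breve p$. We have $G(\breve p)\ge0$ because $p\in\mathcal P$. The map $x\mapsto(\delta_i-x)^2/2$ is 1-Lipschitz on $[0,1]$, so $G(q)\ge-nr$. If $\|\breve p-p\|_n>\tau$, then also $\|q-p\|_n>\tau-r$.

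By (10) and Markov's inequality, the conditional probability that some center has both properties is at most
$$\mathcal N_1(r)\,e^{nr-n(\tau-r)^2/4}\le\mathcal N_1(r)\,e^{-n\tau^2/8},$$
where we used $(\tau-r)^2\ge\tau^2-2r$. Taking expectations gives the last term of (6). $\square$

### Proof of Corollary 1

For every $\Psi\in\boldsymbol\Psi$ we have $\widetilde\mu_n(A_{\widetilde\Psi_n})\le\widetilde\mu_n(A_\Psi)$. Hence $L(\widetilde\Psi_n)-L(\Psi)\le2\|\widetilde\mu_n-\mu\|_{\mathcal A}$, and Theorem 2 or 3 applies. $\square$
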